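\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}

\title{Robust estimation of $U$-statistics: a proof by geometric means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joly and Lugosi showed that a median of decoupled $U$-statistics estimates the mean of a heavy-tailed degenerate kernel at the rate known for bounded kernels. We give a short proof of their theorem from first principles. The median is bounded pointwise by a geometric mean, and the inequality of arithmetic and geometric means does the rest. Neither the Hoeffding decomposition nor any exponential inequality is used. The estimator and the hypotheses are unchanged, the constants are no larger, the failure probability drops from $2\delta$ to $\delta^3$, and a moment bound comes with the proof. The same argument covers their theorem for kernels of infinite variance.
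\end{abstract}

\section{Introduction}
\label{sec:intro}

Many quantities in statistics and learning, such as the risk of a ranking or of a clustering, are means of functions of several observations. Let $X_1,\ldots,X_n$ be independent with common law $P$ on a measurable space $\X$. Let $2\le m\le n$, and let $h:\X^m\to\R$ be a symmetric integrable kernel with mean $m_h=\E h(X_1,\ldots,X_m)$. The classical estimator of $m_h$ is the $U$-statistic $U_n(h)$, the average of $h$ over all $m$-tuples of distinct observations \citep{Ho48}.

The attainable accuracy depends on the degeneracy of the kernel. For $1\le q\le m$, we call $h$ \emph{$P$-degenerate of order $q-1$} if
\begin{equation}
\label{eq:dege}
\E\left[h(X_1,\ldots,X_m)\mid X_1,\ldots,X_{q-1}\right]=m_h\quad\text{almost surely.}
\end{equation}
By symmetry, one may then condition on any set of fewer than $q$ arguments. Every kernel satisfies \eqref{eq:dege} with $q=1$. The usual definition also asks that $q$ be maximal, which we do not need. When $q=m$, the kernel $h-m_h$ is called \emph{$P$-canonical}.

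For bounded $h$, the error of $U_n(h)$ at confidence $1-\delta$ is at most of order $(\log(1/\delta)/n)^{1/2}$ \citep{Ho63}, and the exponent improves to $m/2$ in the canonical case \citep{ArGi93}. Such bounds fail under heavy tails. \citet{JoLu16} recovered them with a different estimator, modelled on the median-of-means of \citet{NeYu83}. Their main result (their Theorem~1) gives the rate $(\log(1/\delta)/n)^{q/2}$ under \eqref{eq:dege} as soon as $h$ has finite variance. A companion result (their Theorem~3) treats canonical kernels with a moment of order $1<p\le2$.

Their proof expands the variance of a block statistic in Hoeffding projections and compares it with the corresponding expansion of the variance of $h$. Chebyshev's inequality then shows that each block statistic is rarely inaccurate. Finally, the number of inaccurate ones is controlled, in each tail, by Hoeffding's exponential inequality for $U$-statistics. For $p<2$ they also use randomization inequalities. We know of no other proof for this estimator. Later analyses of related estimators likewise count inaccurate blocks and apply a concentration inequality to the count, see \citet{LaClBe19}, \citet{Mi24} and \citet{HiLe26}.

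Our proof works with the values of the block statistics and never forms this count. The idea is easiest to see for the ordinary median-of-means.

\medskip\noindent{\bf Example.} \
Let $Z_1,\ldots,Z_r$ be independent with $\E Z_i^2\le1$, and let $Z$ be their median. At least half of the $|Z_i|$ are as large as $|Z|$, so
\[
(1+Z^2)^{r/2}\le\prod_{i=1}^r(1+Z_i^2)~.
\]
The right-hand side has mean at most $2^r$. By Markov's inequality, $\prob{|Z|>2}\le(4/5)^{r/2}$.
\medskip

The block statistics of Joly and Lugosi are dependent, but one use of the inequality of arithmetic and geometric means restores the product structure. What remains is a second moment, which we bound by the probability that two random $m$-tuples agree in $q$ places.

Several ingredients have a history. Sorting covariances by the number of shared indices goes back to \citet{Ho48}. Averaging over splittings into disjoint $m$-tuples is the device of \citet[Section~5]{Ho63}. The bound it gives here on the mean of a product is an instance of the generalized H\"older inequalities of \citet{Fi92} and \citet{PeRaWa15}. For independent variables, moment bounds for the median were proved by \citet{LaPaTe21} through a union bound and an integral inequality, see also \citet{AdChHoLaZh26}. For $p<2$ we apply the inequality of \citet{BaEs65} one coordinate at a time, a standard way of handling decoupled sums \citep[cf.][]{GiLaZi00}. The step we have not found elsewhere is the pointwise comparison of the median with a geometric mean. None of these results is assumed below.

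Section~\ref{sec:mainres} recalls the estimator. The main theorem is proved in Section~\ref{sec:fastrates} and its companion in Section~\ref{sec:momentp}. Section~\ref{sec:clust} draws a consequence of the moment bound for clustering.

\section{The robust $U$-estimator}
\label{sec:mainres}

A partition $\B=(B_1,\ldots,B_V)$ of $\{1,\ldots,n\}$ is \emph{regular} if every block size is within $1$ of $n/V$. For a subset $I=\{i_1<\cdots<i_m\}$ of $\{1,\ldots,V\}$, put
\[
B_I=B_{i_1}\times\cdots\times B_{i_m}~,\qquad
U_I(h)=\frac1{|B_I|}\sum_{\bk\in B_I}h(X_\bk)~,
\]
where $X_\bk=(X_{k_1},\ldots,X_{k_m})$. The estimator of \citet{JoLu16} is
\[
\overline U_\B(h)=\mathrm{Med}\left\{U_I(h): I\subset\{1,\ldots,V\},\ |I|=m\right\}~.
\]
A median of a finite family is any number $z$ such that at least half of the members are $\ge z$ and at least half are $\le z$. Any measurable choice is allowed. Whatever the sign of $z$, at least half of the members have absolute value at least $|z|$.

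Throughout this section the parameters are those of Joly and Lugosi:
\begin{equation}
\label{eq:setup}
0<\delta<\tfrac12~,\qquad L=\ceil{\log(1/\delta)}\le\frac n{64m}~,\qquad
\B\text{ is regular with }V=32mL\text{ blocks.}
\end{equation}
Since $n/V\ge2$, every block has size at least $n/V-1\ge b$, where $b=n/(64mL)$. We write $\|Z\|_t=(\E|Z|^t)^{1/t}$.

\subsection{Degenerate kernels with finite variance}
\label{sec:fastrates}

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:setup}. Suppose that $h$ is symmetric and $P$-degenerate of order $q-1$, and that $h(X_1,\ldots,X_m)$ has variance $\sigma^2<\infty$. Then, with probability at least $1-\delta^3$,
\begin{equation}
\label{eq:main}
\left|\overline U_\B(h)-m_h\right|\le K_{m,q}\,\sigma\left(\frac Ln\right)^{q/2}~,
\qquad K_{m,q}=2\binom mq^{1/2}(64m)^{q/2}~.
\end{equation}
The same bound holds for $\|\overline U_\B(h)-m_h\|_{32L}$.
\end{theorem}

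As $\binom mq\le2^m$ and $q\le m$, we have $K_{m,q}\le2^{\frac72m+1}m^{\frac m2}$. This is the constant in Theorem~1 of \citet{JoLu16}, which is stated with probability $1-2\delta$ and therefore follows. For canonical kernels of two variables we get $256$ in place of $512$, and without degeneracy we get $K_{m,1}=16m$.

The only tool is the following extension of the example.

\begin{lemma}
\label{lem:median}
Let $r\ge1$ be an integer and $p,s>0$. Let $Z_I$ be random variables indexed by the $m$-element subsets of $\{1,\ldots,rm\}$, with $\E|Z_I|^p\le s^p$. Suppose that $Z_{I_1},\ldots,Z_{I_r}$ are independent whenever $I_1,\ldots,I_r$ are pairwise disjoint. Then any median $Z$ of the $Z_I$ satisfies
\[
\prob{|Z|>4^{1/p}s}\le(4/5)^{r/2}\qquad\text{and}\qquad\|Z\|_{pr/2}\le4^{1/p}s~.
\]
\end{lemma}

\begin{proof}
Put $Y_I=1+|Z_I/s|^p$ and $Y=1+|Z/s|^p$. All of the $N=\binom{rm}m$ numbers $Y_I$ are at least $1$, and at least half of them are at least $Y$. Let $\Sp$ be the set of splittings of $\{1,\ldots,rm\}$ into $r$ sets of size $m$. By symmetry, each $I$ belongs to the same number of splittings, namely $r|\Sp|/N$. The inequality of arithmetic and geometric means now gives
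\[
Y^{r/2}\le\prod_IY_I^{r/N}
=\Bigg(\prod_{\pi\in\Sp}\prod_{I\in\pi}Y_I\Bigg)^{1/|\Sp|}
\le\frac1{|\Sp|}\sum_{\pi\in\Sp}\prod_{I\in\pi}Y_I~.
\]
Each product in the last sum has $r$ independent factors of mean at most $2$, so $\E Y^{r/2}\le2^r$. The first claim is Markov's inequality for the event $\{Y>5\}$. The second holds because $|Z/s|^p\le Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $m_h=0$ and $\sigma>0$. Fix $I$. Then $\E U_I(h)^2$ is the average of $\E[h(X_\bk)h(X_\bl)]$ over all pairs $\bk,\bl\in B_I$. Each term is at most $\sigma^2$, by the Cauchy--Schwarz inequality. If $\bk$ and $\bl$ agree in fewer than $q$ positions, they share fewer than $q$ indices, because the blocks are disjoint. In that case $\E[h(X_\bl)\mid X_\bk]=0$ by \eqref{eq:dege}, and the term vanishes. The proportion of pairs that agree in $q$ given positions is at most $b^{-q}$. Hence
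\[
\E U_I(h)^2\le\binom mq b^{-q}\sigma^2=:s^2~.
\]
Disjoint sets $I$ use disjoint parts of the sample, so Lemma~\ref{lem:median} applies to $Z_I=U_I(h)$ with $p=2$ and $r=32L$. The bound in \eqref{eq:main} equals $2s$, and $(4/5)^{16L}\le e^{-16L/5}\le\delta^3$.
\end{proof}

\subsection{Canonical kernels with a moment of order $1<p\le2$}
\label{sec:momentp}

Lemma~\ref{lem:median} holds for every $p$, so only the bound on a single $U_I(h)$ has to change. The next statement contains Theorem~3 of \citet{JoLu16}, where the constant is $2^{4m+1}m^{\frac m2}$ and the probability is $1-2\delta$.

\begin{theorem}
\label{thm:momentp}
Assume \eqref{eq:setup}. Suppose that $h$ is symmetric, that $h-m_h$ is $P$-canonical, and that $M_p=\|h(X_1,\ldots,X_m)-m_h\|_p$ is finite for some $1<p\le2$. Then, with probability at least $1-\delta^3$,
\[
\left|\overline U_\B(h)-m_h\right|\le2^{\frac72m+1}m^{\frac m2}M_p\left(\frac Ln\right)^{m(p-1)/p}~.
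\]
The same bound holds for $\|\overline U_\B(h)-m_h\|_{16pL}$.
\end{theorem}

\begin{proof}
We may assume $m_h=0$ and $M_p>0$. Independent centered random variables $\xi_i$ satisfy the von Bahr--Esseen inequality
\begin{equation}
\label{eq:vbe}
\E\Big|\sum_i\xi_i\Big|^p\le2\sum_i\E|\xi_i|^p~,
\end{equation}
whose short proof is recalled in the Appendix. Fix $I$. For $0\le j\le m$, let $S(k_1,\ldots,k_j)$ be the sum of $h(X_\bk)$ over those $\bk\in B_I$ that begin with $k_1,\ldots,k_j$. Let $j\ge1$ and condition on the observations outside $B_{i_j}$. Then $S(k_1,\ldots,k_j)$ depends on $X_{k_j}$ alone, and it is centered because $h$ is canonical. Applying \eqref{eq:vbe} conditionally and taking expectations, we get
\[
\E|S(k_1,\ldots,k_{j-1})|^p\le2\sum_{k_j\in B_{i_j}}\E|S(k_1,\ldots,k_j)|^p~.
\]
Using this for $j=1,\ldots,m$ yields
\[
\E|U_I(h)|^p\le2^m|B_I|^{1-p}M_p^p\le2^mb^{-m(p-1)}M_p^p=:s^p~.
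\]
Lemma~\ref{lem:median} with $r=32L$ gives both claims with the bound
\[
4^{1/p}s=\left(2^{m+2}\right)^{1/p}\big((64m)^m\big)^{1-1/p}M_p\left(\frac Ln\right)^{m(p-1)/p}~.
\]
Since $2^{m+2}\le(64m)^m$, the factor in front of $M_p$ is largest at $p=2$, where it equals $2^{\frac72m+1}m^{\frac m2}$.
\end{proof}

\section{Cluster analysis: a bound in expectation}
\label{sec:clust}

\citet[Corollary~4]{JoLu16} apply their theorem to the clustering problem of \citet{Cle14} and obtain a bound with high probability. The moment bound of Theorem~\ref{thm:main} shows that the same procedure is also accurate in expectation.

Let $D:\X^2\to[0,\infty)$ be a symmetric dissimilarity. For a partition $\Pa$ of $\X$ into finitely many measurable cells, let $h_\Pa(x,x')$ equal $D(x,x')$ if $x$ and $x'$ lie in one cell, and $0$ otherwise. The risk of $\Pa$ is $W(\Pa)=\E h_\Pa(X_1,X_2)$. Given a finite class $\Pi$ of partitions, let $W^*$ be the least risk in $\Pi$, and let $\widehat\Pa$ minimize $\overline U_\B(h_\Pa)$ over $\Pi$.

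\begin{cor}
Suppose that $\sigma^2=\E D(X_1,X_2)^2<\infty$, that $0<\delta<1/2$, and that $L=\ceil{\log(|\Pi|/\delta)}\le n/128$. If $\B$ is regular with $64L$ blocks, then
\[
\E W(\widehat\Pa)-W^*\le67\,\sigma\sqrt{L/n}~.
\]
\end{cor}

\begin{proof}
Put $\Delta_\Pa=|\overline U_\B(h_\Pa)-W(\Pa)|$, so that $W(\widehat\Pa)-W^*\le2\max_\Pa\Delta_\Pa$. Theorem~\ref{thm:main}, with $m=2$, $q=1$ and $\delta/|\Pi|$ in place of $\delta$, gives $\|\Delta_\Pa\|_{32L}\le32\sigma\sqrt{L/n}$. Therefore
\[
\E\max_\Pa\Delta_\Pa\le\Big(\sum_\Pa\E\Delta_\Pa^{32L}\Big)^{1/(32L)}\le32\,|\Pi|^{1/(32L)}\sigma\sqrt{L/n}~.
\]
Finally, $|\Pi|\le e^L$ and $64e^{1/32}<67$.
\end{proof}

\section{Appendix}

\subsection{The von Bahr--Esseen inequality}

We include the standard proof of \eqref{eq:vbe}, which is needed only for Theorem~\ref{thm:momentp}. The function $\varphi(u)=\mathrm{sgn}(u)|u|^{p-1}$ satisfies $|\varphi(u)-\varphi(v)|\le2|u-v|^{p-1}$. For $u,v$ of the same sign this follows from the subadditivity of $t\mapsto t^{p-1}$, and otherwise from $|u|,|v|\le|u-v|$. Thus, for all real $x$ and $y$,
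\[
|x+y|^p-|x|^p-p\varphi(x)y=p\int_0^y\big(\varphi(x+t)-\varphi(x)\big)\,dt\le2|y|^p~.
\]
We may assume that every $\E|\xi_i|^p$ is finite. Take $x=\xi_1+\cdots+\xi_{i-1}$ and $y=\xi_i$. By independence, $\varphi(x)y$ has mean zero. Taking expectations and summing over $i$ gives \eqref{eq:vbe}.

\end{document}
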